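# Minimax Outage of Multiplicative Indexes for Exponential Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gambler plays $n$ times among $K$ arms with exponential rewards of unknown means, as when selecting among Rayleigh fading channels. An outage occurs if the average reward is at most a fraction $\rho$ of the best mean. We ask how small the worst-case outage probability can be, and we answer with a multiplicative index. For all $K$ and $n$, the outage probability of this index and the minimum over all policies both equal
$$\min\Big\{1,\frac{K}{(1-\rho)\sqrt n}\Big\}\,e^{-n(\rho-1-\ln\rho)/K}$$
up to a factor that depends only on $\rho$. When $K$ is fixed, $\rho\to1$ and $n(1-\rho)^2\to\infty$, we also find the exact constant. In that regime the index is optimal among all policies up to a factor $1+o(1)$ in the probability itself.

## I. Introduction

In a multi-armed bandit (MAB) problem, each pull serves both to earn a reward and to learn about the arms. Policies are usually compared through their expected regret, which index policies keep logarithmic [1], [2]. For exponential rewards, Jouini and Moy [3] obtained this rate with Multiplicative Upper Confidence Bound (MUCB) indexes, which multiply the sample mean by a scaling factor. The optimal constant is reached by KL-UCB [4].

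A fading link, however, is often judged by its outage probability. For a single exponential arm of mean $\mu$, the Bahadur–Rao theorem [5] gives
$$\mathbb P(\overline X_n\le\rho\mu)\sim\frac{e^{-n\,l(\rho)}}{(1-\rho)\sqrt{2\pi n}},\qquad l(\rho)=\rho-1-\ln\rho. \tag{1}$$
The analysis of [3] applies the exponent $l$ to each arm separately. We ask what replaces (1) for the reward of the gambler, who does not know which arm is best.

Earlier work shows that the usual logarithmic-regret policies have only polynomial regret tails [6], [7]. Simchi-Levi, Zheng and Zhu [8], [9] obtained lighter tails with an additive bonus inversely proportional to the number of pulls, and Lee and Oh [10] sharpened the analysis of this bonus. High-probability lower bounds appear in [9] and [11]. At best, these results determine the *logarithm* of the optimal tail probability up to a constant factor.

Our contribution is to determine the probability itself, using a multiplicative counterpart of that bonus. The exponent $l(\rho)/K$ follows from a short change of measure, so most of the work concerns the factor in front of it. Scale invariance gives the order of this factor for every $K$ and $n$. A finer analysis gives its exact value as $\rho\to1$.

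Several tools are borrowed. Following an index policy through the running minima of its indexes is classical [12]. We also use a ballot argument [13], an interchange argument of the kind used by Feldman [14] and Rodman [15], and Krylov's smoothing of value functions [16].

Section II sets the framework and Section III defines the policy. Section IV analyzes it, and Section V concludes. The lemmas are proved in the Appendix.

## II. Multi-Armed Bandits

There are $K\ge2$ arms. Arm $k$ yields i.i.d. exponential rewards of mean $\mu_k>0$, independently of the other arms, and $\mu^*=\max_k\mu_k$. Let $S_k(j)$ be the sum of the first $j$ rewards of arm $k$.

At time $t=0,1,\dots$, a policy $\pi$, possibly randomized, selects an arm $I_t$ from past observations and receives $r_t$. We write $T_{k,t}$ for the number of pulls of arm $k$ before time $t$. The cumulated reward is $G_t=\sum_kS_k(T_{k,t})$, and the regret is $R_t=t\mu^*-G_t$.

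Given a horizon $n\ge1$ and a level $\rho\in(0,1)$, the outage event is
$$\mathcal O=\{G_n\le\rho n\mu^*\}=\{R_n\ge(1-\rho)n\mu^*\}.$$

Throughout the paper, $l=l(\rho)$ and
$$\epsilon=1-\rho,\qquad\theta=\frac\epsilon\rho,\qquad x=\frac{\ln(1/\rho)}{\theta}\in(\rho,1),\qquad m=\frac nK,\qquad b=m\Big(1-\frac\rho x\Big).$$
The likelihood ratio of mean $1$ against mean $\rho$, at a reward $r$, is $e^{\theta(r-x)}$. Direct computation gives
$$l=\theta(x-\rho),\qquad x(n-Kb)=\rho n,\qquad\rho^b=e^{-ml}. \tag{2}$$
Finally, $\Gamma_j$ denotes a sum of $j$ independent exponential variables of mean $1$.

## III. Multiplicative indexes for outage

Let $\overline X_{k,t}$ be the sample mean of arm $k$ at time $t$. The index of [3] is $\overline X_{k,t}M_{k,t}$, with $1/M_{k,t}=\max\{0;1-\sqrt{\alpha\ln(t)/T_{k,t}}\}$. We keep the product form and change the factor:
$$B_{k,t}=\frac{\overline X_{k,t}}{\max\{0;\,1-a/T_{k,t}\}},\qquad a=\max\{0;\,b-1\}. \tag{3}$$
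Thus $B_{k,t}=+\infty$ while $T_{k,t}\le a$, and $B_{k,t}=S_k(T_{k,t})/(T_{k,t}-a)$ afterwards. The policy $\pi_a$ plays an arm of largest index, with ties broken in a fixed order.

Two properties will be used. First, multiplying all rewards by a constant does not change the arms played. Second, an index depends only on the rewards of its own arm. Hence, if the pulls of one arm are deleted from a run of $\pi_a$, what remains is a run of $\pi_a$ on the other arms.

## IV. Analysis of $\pi_a$ policies

### A. Minimax outage and optimality of multiplicative indexes

**Definition 1 (Minimax outage).** For given $K$, $n$ and $\rho$, let
$$\mathrm{Out}(\pi)=\sup_{\mu_1,\dots,\mu_K>0}\mathbb P(\mathcal O),\qquad\mathrm{Out}^*=\inf_\pi\mathrm{Out}(\pi).$$

**Theorem 1 (Optimality up to a bounded factor).** *For each $\rho\in(0,1)$ there is $C(\rho)<\infty$ such that, for all $K\ge2$ and $n\ge1$,*
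$$\frac{\Psi}{20}\le\mathrm{Out}^*\le\mathrm{Out}(\pi_a)\le C(\rho)\,\Psi,\qquad\Psi=\min\Big\{1,\frac K{(1-\rho)\sqrt n}\Big\}e^{-n\,l(\rho)/K}.$$

**Theorem 2 (Exact asymptotic optimality).** *Fix $K\ge2$. If $\rho\to1$ and $n(1-\rho)^2\to\infty$, then*
$$\mathrm{Out}^*\sim\mathrm{Out}(\pi_a)\sim\frac{2K^2}{K+1}\cdot\frac{e^{-n\,l(\rho)/K}}{(1-\rho)\sqrt{2\pi n}}.$$

Setting $K=1$ in the last expression gives (1). The lower bounds hold even for a gambler who knows the means up to a permutation. In the regime of Theorem 2, not knowing their values therefore costs nothing, even in the constant.

The proofs rest on six lemmas. Lemmas 1–4 bound the outage probability of $\pi_a$, and Lemmas 5 and 6 concern arbitrary policies.

### B. Learning anomalies and outage probability

In Lemmas 1–4 the policy is $\pi_a$ and $b\ge1$, so that $a=b-1$. After rescaling and relabeling, $\mu_1=\mu^*=1$.

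**Definition 2 (Anomaly times).** The anomaly of arm $k$ occurs when its index first falls to $x$ or below. This happens after
$$\tau_k=\inf\{j\ge1:\ S_k(j)\le x(j-a)\}$$
pulls. We set $\sigma=\sum_k\tau_k$, and $B_{\min}=\min_{t<n}\max_kB_{k,t}$.

Rewards are positive, so on $\{\tau_k<\infty\}$,
$$x(\tau_k-b)\le S_k(\tau_k)\le x(\tau_k-a). \tag{4}$$

**Definition 3 (Anomalous problem).** Under $\mathbb P'$, the means are $\mu'_1=\rho$ and $\mu'_k=\mu_k$ for $k\ge2$.

**Lemma 1 (Outage requires $K$ anomalies. Proof in VI-B).**

1. *If every pull of arm $k$ before time $t$ was made at an index at least $y>0$, then $S_k(T_{k,t})>y(T_{k,t}-b)$.*
2. *On $\mathcal O$, we have $B_{\min}<x$ and $T_{k,n}\ge\tau_k$ for every $k$.*
3. *For every event $\mathcal A$ determined by $\tau_1,\dots,\tau_K$, we have $\mathbb P(\mathcal A,\tau_1<\infty)\le\rho^a\,\mathbb P'(\mathcal A)$.*

*In particular, $\mathbb P(\mathcal O)\le\rho^a=e^{-ml}/\rho$.*

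An outage also requires the anomalies to be completed close to the horizon, since otherwise the optimal arm has time to recover. The next three lemmas measure the cost of this coincidence.

**Lemma 2 (Spread of the reward. Proof in VI-C).** *For any number of exponential arms with any means, any $t\ge1$ and any $0<g'\le g$,*
$$\mathbb P(g'\le G_t\le g)\le\sqrt{t/(2\pi)}\,\ln(g/g').$$

**Lemma 3 (Upper bound for all $K$. Proof in VI-D).** *We have $\mathbb P(\mathcal O)\le C\rho^aK/\sqrt n$, where $C$ depends only on $\rho$.*

**Lemma 4 (Sharp upper bound. Proof in VI-E).** *In the regime of Theorem 2, consider a sequence of problems along which*
$$u_k^{(n)}=\frac{x-\rho}{\max\{0;\,x-\mu'_k\}}\longrightarrow u_k\in[0,\infty]$$
*for every $k$; thus $u_1=1$. Then $\limsup\epsilon\sqrt{2\pi n}\,\rho^{-a}\,\mathbb P(\mathcal O)$ is zero if $\sum_ku_k\ne K$. Otherwise it is at most*
$$c(u)=\sqrt{\frac K{\sum_ku_k^3}}\ \Big(K+\sum_{k\ge2}\frac{Ku_k^2}{K+u_k}\Big).$$

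For the lower bounds, let $\mathbb P_k$ be the problem in which arm $k$ has mean $1$ and all the others have mean $\rho$. Put $\overline p(\pi)=\frac1K\sum_k\mathbb P_k(\mathcal O)$, so that $\overline p(\pi)\le\mathrm{Out}(\pi)$.

**Lemma 5 (Lower bound for all $K$. Proof in VI-F).** *Every policy satisfies $\overline p(\pi)\ge\Psi/20$.*

**Lemma 6 (Sharp lower bound. Proof in VI-G).** *In the regime of Theorem 2,*
$$\liminf\ \epsilon\sqrt{2\pi n}\,e^{ml}\inf_\pi\overline p(\pi)\ge\frac{2K^2}{K+1}.$$

*Proof of Theorem 1.* The lower bound is Lemma 5. If $b\ge1$, the upper bound follows from Lemmas 1 and 3. If $b<1$, then $m$ is bounded in terms of $\rho$. Since $\Psi\ge\rho\min\{1,m^{-1/2}\}$ in this case, the upper bound holds once $C(\rho)$ is large enough. ∎

*Proof of Theorem 2.* In this regime $b\to\infty$ and $\rho^a\sim e^{-ml}$. Every sequence of problems has a subsequence to which Lemma 4 applies. In view of Lemma 6, it suffices to prove that $c(u)\le2K^2/(K+1)$ whenever $u_1=1$ and $\sum_ku_k=K$.

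Let $U=\sum_{k\ge2}u_k^2$, which is at least $K-1$. The function $u^2/(K+u)$ is increasing, so
$$U-(K+1)\sum_{k\ge2}\frac{u_k^2}{K+u_k}=\sum_{k\ge2}\frac{u_k^2(u_k-1)}{K+u_k}\ge\frac1{K+1}\sum_{k\ge2}(u_k-1)=0.$$
Consequently,
$$K+\sum_{k\ge2}\frac{Ku_k^2}{K+u_k}\le\frac{K(K+1+U)}{K+1}\le\frac{2K(1+U)}{K+1}.$$
By the Cauchy–Schwarz inequality, $1+U=\sum_ku_k^2\le(K\sum_ku_k^3)^{1/2}$. This gives the required bound on $c(u)$. ∎

## V. Conclusion

A multiplicative index minimizes the worst-case outage probability of exponential bandits up to a factor independent of $K$ and $n$. In the regime of Theorem 2 it is asymptotically exactly minimax, and the formula of Bahadur and Rao extends with exponent $l(\rho)/K$ and constant $2K^2/(K+1)$.

The index is tuned to $n$, $K$ and $\rho$. It pulls every arm at least $a$ times, so it gives up logarithmic expected regret, in line with the incompatibility found in [8]. The exact constant at a fixed $\rho<1$ is not determined here.

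## References

[1] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

[2] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47, 2002.

[3] W. Jouini and C. Moy. UCB algorithm for exponential distributions. arXiv preprint, April 2012.

[4] O. Cappé, A. Garivier, O.-A. Maillard, R. Munos and G. Stoltz. Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.*, 41, 2013.

[5] R. R. Bahadur and R. Ranga Rao. On deviations of the sample mean. *Ann. Math. Statist.*, 31, 1960.

[6] J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 410, 2009.

[7] L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595.

[8] D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design with safety against heavy-tailed risk for stochastic bandits. arXiv:2206.02969.

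[9] D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341.

[10] H. Lee and M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. arXiv:2605.05102.

[11] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. arXiv:1605.07416.

[12] R. Weber. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, 2, 1992.

[13] L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[14] D. Feldman. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.*, 33, 1962.

[15] L. Rodman. On the many-armed bandit problem. *Ann. Probab.*, 6, 1978.

[16] N. V. Krylov. On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probab. Theory Related Fields*, 117, 2000.

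## VI. Appendix

### A. Large deviations inequalities and local bounds

Let $S(i)$ be a sum of $i$ independent exponential variables of mean $\mu\le1$.

**Fact 1.** For $0<\delta\le1$, let $J(\delta)$ be the last $i\ge0$ with $|S(i)-\mu i|\ge\delta i$. Chernoff's method and Doob's inequality for the reversed martingale $S(i)/i$ give
$$\mathbb P(J(\delta)\ge i)\le2e^{-i\delta^2/4}.$$
Let $d\ge0$. If $\mu\ge x+2\delta$ and $S(i)-xi\le d$, then $i\le J(\delta)+d/\delta$. The same holds if $\mu\le x-2\delta$ and $S(i)-xi\ge-d$.

**Fact 2.** If $\mu=1$, then $e^{-\theta(S(i)-xi)}$ is a martingale. Hence $\mathbb P(\min_i(S(i)-xi)\le-d)\le e^{-\theta d}$.

**Fact 3.** Let $\gamma_j$ be the density of $\Gamma_j$ and $\varphi$ the standard normal density. The local limit theorem states that
$$\sup_s\big|\sqrt j\,\gamma_j(s)-\varphi\big((s-j)/\sqrt j\big)\big|\to0.$$

**Lemma 7 (Ballot bound).** *Let $b=a+1$ and $\tau=\inf\{j\ge1:S(j)\le x(j-a)\}$. For $j>b$,*
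$$\mathbb P(\tau=j)\le\frac bj\cdot\frac x\mu\,\max_{0\le w\le1}\gamma_j\Big(\frac{x(j-a-w)}\mu\Big).$$

*Proof.* Define $w$ by $S(j)=x(j-a-w)$, and for $0\le i\le j$ put
$$s_i=i-(j-b)\,\frac{S(j)-S(j-i)}{S(j)}.$$
The sequence $(s_i)$ is independent of $w$, has exchangeable increments, and ends at $s_j=b$. On $\{\tau=j\}$ we have $0\le w\le1$, $S(j)\ge x(j-b)$, and $S(j)-S(j-i)\le x(i-w)$ for $1\le i\le j$. Hence $0\le w\le\min_{1\le i\le j}s_i$.

It remains to show that $\mathbb E(\min_{1\le i\le j}s_i)_+=b/j$. Extend the sequence by $s_{i+j}=s_i+b$ and put $F_p=\min_{i\ge p}s_i$. Then $F_{p+1}-F_p=(F_{p+1}-s_p)_+$. For $p=0,\dots,j-1$, these terms sum to $b$, and each has the law of $(\min_{1\le i\le j}s_i)_+$. ∎

### B. Proof of Lemma 1

If $T_{k,t}\ge1$, the last pull of arm $k$ shows that $S_k(T_{k,t}-1)\ge y(T_{k,t}-1-a)$. This also holds when the index was infinite, because the right side is then nonpositive. Adding the last reward proves item 1. The case $T_{k,t}=0$ is trivial.

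If $B_{\min}\ge x$, item 1 and (2) give $G_n>x(n-Kb)=\rho n$. So on $\mathcal O$ there is a time at which all indexes are below $x$, which proves item 2.

On $\{\tau_1=j\}$, the likelihood ratio of $\mathbb P$ to $\mathbb P'$ for the first $j$ rewards of arm 1 is $e^{\theta(S_1(j)-xj)}\le e^{-\theta xa}=\rho^a$. Summing over $j$ proves item 3. ∎

### C. Proof of Lemma 2

The variables $e_i=r_i/\mu_{I_i}$, $i<t$, are i.i.d. exponential with mean $1$. Their sum $\Gamma$ is independent of the vector $(e_i/\Gamma)_{i<t}$.

Multiplying all the $e_i$ by a constant leaves the arms played unchanged. Hence $G_t/\Gamma$ is a function of that vector, and it is independent of $\Gamma$. The density of $\ln\Gamma$ is at most $t^te^{-t}/(t-1)!\le\sqrt{t/(2\pi)}$, so the same bound holds for the density of $\ln G_t$. ∎

### D. Proof of Lemma 3

Here and in the next proof we use the walks that follow the anomalies:
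$$W_k(i)=S_k(\tau_k+i)-S_k(\tau_k)-xi,\qquad\underline W_k(i)=\min_{i'\le i}W_k(i'),\qquad H=-\min_iW_1(i).$$
Given finite anomaly times, these walks are independent, and $W_k$ has the law of $(S_k(i)-xi)_i$. We also use the identity
$$S_k(j)-x(j-a)=[S_k(j)-\mu'_kj]+(x-\rho)m-(x-\mu'_k)j-x. \tag{5}$$

In this proof, constants depend only on $\rho$. Since $K/\sqrt n\ge m^{-1/2}$ and $\mathbb P(\mathcal O)\le\rho^a$, we may assume that $m$ is large. Identity (5) and Kolmogorov's inequality then give
$$\mathbb P'(|\tau_1-m|>\rho m/2)\le C/m\le CK/\sqrt n. \tag{6}$$

Condition on all the rewards of arm 1, and suppose that $|\tau_1-m|\le\rho m/2$. Define
$$Q=\frac{2K(1+H)}\rho,\qquad D=\max\{i:W_1(i)\le Q\},\qquad g=x\big(n-\tau_1-(K-1)b\big).$$
Since $m-b\ge\rho m$, we have $\tau_1-a\ge\rho m/2$ and $g\ge x\rho n/4$. We claim that the conditional probability of $\mathcal O$ is at most $C(D+Q)/\sqrt n$. This is trivial if $D+Q>g/2$, so assume that $D+Q\le g/2$.

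By (4), the index of arm 1 never goes below
$$x-\frac{1+H}{\tau_1-a}\ge x-\frac Qn>0.$$
Every pull is therefore made at an index at least $x-Q/n$.

Let $G^-_v$ be the reward of $\pi_a$ after $v$ rounds on arms $2,\dots,K$ alone. This process is independent of arm 1. On $\mathcal O$, write $T_{1,n}=\tau_1+i$ with $i\ge0$, and put $v=n-\tau_1-i$. Item 1 of Lemma 1 yields
$$G^-_{v'}\ge x\big(v'-(K-1)b\big)-Q\qquad(0\le v'\le v). \tag{7}$$
On the other hand, $G^-_v\le x(n-Kb)-S_1(\tau_1+i)$ on $\mathcal O$. With (4), this gives both
$$G^-_v\le g\qquad\text{and}\qquad G^-_v\le x\big(v-(K-1)b\big)-W_1(i).$$
The second inequality and (7) force $W_1(i)\le Q$, that is, $i\le D$.

The time $v_0=n-\tau_1-D$ is determined by arm 1, and it satisfies $0<v_0\le v$. By (7), the outage implies
$$g-D-Q\le G^-_{v_0}\le g.$$
By Lemma 2, this event has conditional probability at most $\sqrt{n/(2\pi)}\cdot2(D+Q)/g$, which proves the claim.

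Fact 2 gives $\mathbb EQ\le CK$. Fact 1 with $\delta=(1-x)/2$ then gives $\mathbb ED\le CK$. The claim, (6) and item 3 of Lemma 1 complete the proof. ∎

### E. Proof of Lemma 4

In this regime $\theta\sim\epsilon$, $1-x\sim x-\rho\sim\epsilon/2$ and $b\sim m\epsilon/2$. We call a probability *negligible* if it is $o(1/(\epsilon\sqrt n))$.

**Step 1: location of the anomalies.** By Kolmogorov's inequality, outside an event of negligible $\mathbb P'$-probability,
$$\max_k\max_{j\le2n}|S_k(j)-\mu'_kj|\le\sqrt n\,(\epsilon\sqrt n)^{2/3}=o(\epsilon m).$$
Identity (5) then shows that $\min\{\tau_k/m,2K\}\to\min\{u_k,2K\}$, uniformly outside that event. If $\sum_ku_k>K$, then $\mathbb P'(\sigma\le n)$ is negligible, and Lemma 1 concludes.

Assume from now on that $\sum_ku_k\le K$. There is a deterministic sequence $\eta\to0$ such that the event
$$\mathcal T=\{|\tau_k/m-u_k|\le\eta\ \text{ for all }k\}$$
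has a complement of negligible $\mathbb P'$-probability. By Lemma 1, it suffices to bound $\mathbb P(\mathcal O\cap\mathcal T)$.

**Step 2: the rounds after the anomalies.** On $\mathcal O\cap\mathcal T$, put
$$i_k=T_{k,n}-\tau_k\ge0,\qquad z=m(x-B_{\min})>0,\qquad q_k(i)=\frac{\tau_k+i-a}m.$$
The index of arm $k$ after $\tau_k+i$ pulls is at least $B_{\min}$ for every $i<i_k$. It is at most $B_{\min}$ for some $i\le i_k$. The steps of $W_k$ exceed $-1$. Together with (4) and (2), these observations give
$$-z\,q_k(i_k)-1\le\underline W_k(i_k)\le-z\,q_k(0)+1,\qquad\sum_kW_k(i_k)\le0. \tag{8}$$

For large $n$ we have $q_1(0)\ge1/2$ and $q_k(i_k)\le K$. Hence $z\le2(1+H)$, and
$$W_k(i_k)\ge-3K(1+H)\ \ (k\ge2),\qquad W_1(i_1)\le3K^2(1+H). \tag{9}$$
Let $\overline D$ be the largest value of $\sum_ki_k$ allowed by (9). By Fact 2, and Fact 1 with $\delta=\epsilon/(4K)$, the second moment of $\epsilon^2\overline D$ is bounded.

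Suppose that $\sum_ku_k<K$. Then $\sum_ki_k=n-\sigma$ is at least a constant times $n$. The probability that $\overline D$ is so large is $O((\epsilon^2n)^{-2})$, which is negligible. Since $\mathbb P(\mathcal T)\le\rho^a$, this case is settled.

Now let $\sum_ku_k=K$. Then $\sum_ki_k\le K\eta m$, so $q_k(0)$ and $q_k(i_k)$ are within $\eta'=(K+1)\eta+a/m\to0$ of $u_k$. Let $\mathcal D_n$ be the set of sums $\sum_ki_k$ over all $(i_k)\in\mathbb N^K$ such that, for some $z\ge0$,
$$|\underline W_k(i_k)+u_kz|\le\eta'z+1\ \text{ for all }k,\qquad\sum_kW_k(i_k)\le0. \tag{10}$$
This set depends only on the walks $W_k$. For large $n$, (10) implies (9), so $\mathcal D_n\subset[0,\overline D]$. By (8), $n-\sigma\in\mathcal D_n$ on $\mathcal O\cap\mathcal T$. Therefore
$$\mathbb P(\mathcal O\cap\mathcal T)\le\rho^a\,\sup_j\mathbb P'(\mathcal T,\sigma=j)\ \mathbb E|\mathcal D_n|. \tag{11}$$

**Step 3: the law of $\sigma$.** Let $\nu=2\sqrt m/\epsilon$. Lemma 7 and Fact 3 give, uniformly over $|j/m-1|\le\eta$,
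$$\mathbb P'(\tau_1=j)\le\frac1\nu\Big[\varphi\Big(\frac{j-m}\nu\Big)+o(1)\Big].$$
For $k\ge2$ with $u_k>0$, (4) and (5) give
$$(x-\mu_k)\big(\tau_k-mu_k^{(n)}\big)=S_k(\tau_k)-\mu_k\tau_k+O(1).$$
Here $\mu_k\to1$ and $\tau_k/m\to u_k$ in probability. By Anscombe's central limit theorem for random sums, $(\tau_k-mu_k^{(n)})/\nu$ converges in law to $\mathcal N(0,u_k^3)$.

We now condition on the arms with $u_k=0$ and convolve. The translates of $\varphi$ are uniformly bounded and Lipschitz, so
$$\sup_j\mathbb P'(\mathcal T,\sigma=j)\le\frac{1+o(1)}{\nu\sqrt{2\pi\sum_ku_k^3}}. \tag{12}$$

**Step 4: the size of $\mathcal D_n$.** By the theorems of Donsker and Skorokhod, we may assume that the centered, rescaled walks converge almost surely and locally uniformly. If $u_k>0$, then $\epsilon W_k(\lfloor s/\epsilon^2\rfloor)\to w_k(s)$. The $w_k$ are independent Brownian motions, with drift $1/2$ for $k=1$ and drift $-1/(2u_k)$ for $k\ge2$.

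Let $\mathcal D$ be the set of sums $\sum s_k$, over the arms with $u_k>0$, such that for some $z\ge0$,
$$\underline w_k(s_k)=-u_kz\ \text{ for each such }k,\qquad\sum w_k(s_k)\le0.$$

Fix $L$, and consider solutions of (10) with $\epsilon^2\sum_ki_k\le L$. The condition on arm 1 keeps $\epsilon z$ bounded. If $u_k=0$, then $\epsilon\underline W_k(i_k)\to0$ while the rescaled drift tends to $-\infty$. For such an arm, $\epsilon^2i_k\to0$ and $\liminf\epsilon W_k(i_k)\ge0$.

It follows that $\epsilon^2\mathcal D_n\cap[0,L]$ eventually lies in any given neighborhood of the compact set $\mathcal D\cap[0,L]$. The reverse Fatou lemma and the moment bound on $\epsilon^2\overline D$ yield
$$\limsup\epsilon^2\,\mathbb E|\mathcal D_n|\le\mathbb E\,\mathrm{Leb}(\mathcal D).$$

The first passage time of $w_k$ at $-u_kz$ is a pure-jump process in $z$. Its jumps are the excursions of $w_k$ above its minimum, including a final infinite one for $k=1$. By independence, no two arms jump at the same $z$. So, up to a null set, each point of $\mathcal D$ has exactly one arm $k$ inside an excursion and all the others at their minima. The constraints then read
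$$w_k-\underline w_k\le Kz,\qquad z=-\underline w_k/u_k\le-\inf w_1.$$
Note that $\mathbb P(-\inf w_1\ge z)=e^{-z}$.

For a Brownian motion with drift $\beta$, the pair $(-\underline w(s),\,w(s)-\underline w(s))$ has density
$$\frac{2(d+v)}{\sqrt{2\pi s^3}}\exp\Big(-\frac{(d+v)^2}{2s}+\beta(v-d)-\frac{\beta^2s}2\Big)$$
at $(d,v)$. Its integral over $s>0$ is $2e^{\beta(v-d)-|\beta|(v+d)}$. Hence
$$\begin{aligned}\mathbb E\,\mathrm{Leb}(\mathcal D)&\le\int_0^\infty2e^{-z}Kz\,dz+\sum_{k\ge2,\,u_k>0}\int_0^\infty u_ke^{-z}\int_0^{Kz}2e^{-v/u_k}\,dv\,dz\\&=2\Big(K+\sum_{k\ge2}\frac{Ku_k^2}{K+u_k}\Big).\end{aligned}$$
Inserting this bound and (12) into (11) gives $c(u)$. ∎

### F. Proof of Lemma 5

Let $\mathbb P_0$ be the problem in which every arm has mean $\rho$. Under $\mathbb P_0$ the rewards are i.i.d., whatever the policy. Put
$$Y_{k,t}=\theta\big(S_k(T_{k,t})-xT_{k,t}\big)+ml,$$
and, for $y\in\mathbb R^K$,
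$$N(y)=\frac1K\sum_ke^{y_k},\qquad f_c(y)=N(y)\,\mathbf 1\Big\{\sum_ky_k\le c\Big\}.$$
At time $n$, the likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ is $e^{Y_{k,n}-ml}$. By (2), $\sum_kY_{k,n}=\theta(G_n-\rho n)$. Therefore
$$\overline p(\pi)=e^{-ml}\,\mathbb E_0f_0(Y_n). \tag{13}$$

Under $\mathbb P_0$, the sum $\sum_kY_{k,n}$ has the law of $\epsilon(\Gamma_n-n)$. Let $w=\min\{K/\epsilon,\sqrt n/2\}$. Since $N(y)\ge\exp(\sum_ky_k/K)$, we obtain
$$\mathbb E_0f_0(Y_n)\ge e^{-1}\,\mathbb P(n-w\le\Gamma_n\le n).$$
For $1-1/(2\sqrt n)\le s\le1$, we have $l(s)\le(1-s)^2\le1/(4n)$, and so
$$\gamma_n(ns)=\frac{n^ne^{-n}}{n!}\cdot\frac{e^{-n\,l(s)}}s\ge\frac{e^{-5/4}}{\sqrt n}.$$
Thus $\overline p(\pi)\ge e^{-9/4}(w/\sqrt n)\,e^{-ml}\ge\Psi/20$. ∎

### G. Proof of Lemma 6

We start from (13). Under $\mathbb P_0$, a pull of arm $k$ adds to $Y_k$ an independent copy of $\xi=\epsilon(\Gamma_1-1)-l$. We have $\mathbb Ee^\xi=1$, so $N(Y_t)$ is a martingale. We compare $\xi$ with the variable $\tilde\xi$ that equals $\epsilon$ with probability $1/(1+e^\epsilon)$ and $-\epsilon$ otherwise. It also satisfies $\mathbb Ee^{\tilde\xi}=1$, and its first two moments differ from those of $\xi$ by $O(\epsilon^3)$.

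**Step 1: the lattice problem.** Let $\Pi_kf(y)$ be the expectation of $f$ after adding $\tilde\xi$ to $y_k$. These operators commute. Define on $\mathbb R^K$
$$V_0^c=f_c,\qquad V_{t+1}^c=\min_k\Pi_kV_t^c.$$
Each $V_t^c$ is symmetric. By induction, $0\le V_t^c\le N$ and
$$V_t^c(y+z)\le e^\delta\,V_t^{c+K\delta}(y)\qquad\text{if }\|z\|_\infty\le\delta. \tag{14}$$

We claim that, for $y\in\epsilon\mathbb Z^K$,
$$y_i\ge y_j\ \Longrightarrow\ \Pi_iV_t^c(y)\le\Pi_jV_t^c(y). \tag{15}$$
For $t=0$, write $\Sigma=\sum_ky_k$. The only part of $\Pi_kf_c(y)$ that depends on $k$ is
$$\frac{e^{y_k}}K\,\mathbb E\big[(e^{\tilde\xi}-1)\mathbf 1\{\Sigma+\tilde\xi\le c\}\big],$$
and this expectation is nonpositive.

Assume (15) at time $t-1$. By symmetry we may suppose that $y_i>y_j$. Choose a largest coordinate $k$, taking $k=i$ if possible. It remains a largest coordinate after one step of $j$. Hence, at $y$,
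$$\Pi_jV_t^c=\Pi_j\Pi_kV_{t-1}^c=\Pi_k\Pi_jV_{t-1}^c.$$
If $k=i$, this is at least $\Pi_iV_t^c$. If $k\ne i$, the induction hypothesis shows that it is at least $\Pi_k\Pi_iV_{t-1}^c=\Pi_i\Pi_kV_{t-1}^c\ge\Pi_iV_t^c$. This proves (15).

On the lattice, it is therefore optimal always to move a largest coordinate. Run this rule for $h$ steps from $y$. Let $W$ be the sum of the increments, $\underline W$ the minimum of their partial sums (including $0$), and $\Lambda=W-\underline W$. At the last time this minimum is attained, the coordinates have average $(\Sigma+\underline W)/K$. Afterwards a single largest coordinate moves, and it gains $\Lambda$. By Jensen's inequality,
$$V_h^c(y)\ge\frac1K\,\mathbb E\Big[e^{(\Sigma+\underline W)/K}\big(K-1+e^\Lambda\big)\mathbf 1\{\Sigma+W\le c\}\Big]=:\psi_c(\Sigma). \tag{16}$$

**Step 2: back to exponential rewards.** Fix $s>0$, $\delta>0$ and $L\ge6K\delta$, and put $h=\lfloor s/\epsilon^2\rfloor=o(n)$. Let $F_t$ be the convolution of $V_t^{-K\delta}$ with a smooth probability density supported in $[-\delta,\delta]^K$. Then:

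- $F_0\le e^\delta f_0$, by (14);
- $F_{t+1}\le\Pi_kF_t$ for every $k$;
- the derivatives of $F_t$ of order at most three are bounded by $C_\delta N$, uniformly in $t$.

Since $\mathbb E[|\xi|^3e^{|\xi|}]=O(\epsilon^3)$, Taylor's formula shows that replacing $\tilde\xi$ by $\xi$ changes $\Pi_kF_t$ by at most $C'_\delta\epsilon^3N$.

Consider any policy. Let $y=Y_{n-h}$ and $\Sigma=\sum_ky_k$, and let $Z$ be the conditional $\mathbb P_0$-expectation of $f_0(Y_n)$ given the history at time $n-h$. Iterating over the last $h$ rounds gives
$$e^\delta Z\ge F_h(y)-C'_\delta h\epsilon^3N(y). \tag{17}$$

Under each $\mathbb P_k$, the sum of the last $h$ rewards is conditionally stochastically dominated by $\Gamma_h$. So, when $|\Sigma|\le L$,
$$Z\ge N(y)\,\mathbb P\big(\theta(\Gamma_h-xh)\le-L\big).$$
This probability has a positive limit, and $h\epsilon^3\to0$. The error term in (17) is therefore $o(1)Z$, uniformly over policies and over histories with $|\Sigma|\le L$.

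Round $y$ down to $y'\in\epsilon\mathbb Z^K$. Once $\epsilon\le\delta$, (14) and (16) give
$$F_h(y)\ge e^{-2\delta}\,V_h^{-3K\delta}(y')\ge e^{-3\delta}\,\psi_{-3K\delta}(\Sigma).$$
Hence $Z\ge(1-o(1))\,e^{-4\delta}\psi_{-3K\delta}(\Sigma)$ when $|\Sigma|\le L$.

**Step 3: integration.** Under $\mathbb P_0$, the variable $\Sigma$ has the law of $\epsilon(\Gamma_{n-h}-(n-h))+hl$, whatever the policy. By Fact 3, its density is $(1+o(1))/(\epsilon\sqrt{2\pi n})$ uniformly on $[-L,L]$. Integrating the definition of $\psi$ gives
$$\int_{-L}^L\psi_{-3K\delta}(\Sigma)\,d\Sigma\ge\big(e^{-3\delta}-e^{-L/(2K)}\big)\,\mathbb E\Big[e^{-\Lambda/K}\big(K-1+e^\Lambda\big)\mathbf 1\{|W|\le L/2\}\Big].$$

By Donsker's theorem, $(W,\Lambda)$ converges in law to $(w(s),\Lambda_s)$, where $w$ is a Brownian motion with drift $-1/2$ and $\Lambda_s=w(s)-\underline w(s)$. We apply Fatou's lemma, then let $L\to\infty$ and $\delta\to0$. With (13), this yields
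$$\liminf\ \epsilon\sqrt{2\pi n}\,e^{ml}\inf_\pi\overline p(\pi)\ge\mathbb E\Big[e^{-\Lambda_s/K}\big(K-1+e^{\Lambda_s}\big)\Big].$$

By time reversal, $\Lambda_s$ has the law of $\max_{[0,s]}w$. As $s\to\infty$, this maximum increases to an exponential variable of mean $1$. By Fatou's lemma again, the left side is at least
$$(K-1)\frac K{K+1}+K=\frac{2K^2}{K+1}.$$
∎
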